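# A Lower Bound for Conditional Swap Regret with One Step of Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohri and Yang proved that a player with $N$ actions can achieve regret $O(N\sqrt{T\log N})$ against swaps conditioned on her previous action. We show that no comparable bound holds for swaps conditioned on her *next* action. For every $\epsilon>0$ and all large $T$, an adaptive adversary can force expected regret $T^{2/3-\epsilon}$, under full information and with only $(\log T)^{O(1/\epsilon)}$ actions. Two randomized competitors suffice. We also give an efficient algorithm with expected regret $O((N^2\log N)^{1/3}T^{2/3})$. More generally, fix any finite conditioning window containing the present round. Among bounds polynomial in $N$ against adaptive adversaries, the optimal exponent of $T$ is $1/2$ if the window contains no future round, and $2/3$ otherwise.

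## 1 Introduction

Swap regret compares a player's loss with the loss she would have incurred by relabeling her actions [4]. Mohri and Yang [13] let the relabeling depend on a bounded number of preceding actions. They proved that the resulting *conditional swap regret* still grows as $\sqrt T$, and later extended this rate to finite-state transducers [14]. History-dependent modifications also appear in earlier work of Lehrer [12]. All of these competitors read the action sequence only up to the action being replaced.

We ask whether this restriction is needed. An investor reviewing her trades may notice that whenever she sold a stock and bought it back the next day, she should not have sold it. This is a bigram rule like those of [13], except that it replaces the earlier action of the pair. The same question arises for the conditional correlated equilibria of [13], which are distributions on two rounds of a game with incentive constraints on the later round only.

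We prove that a single future action changes the optimal exponent. Against adaptive adversaries, every fixed window admits regret $\mathrm{poly}(N)\,T^{2/3}$ (Theorem 1). No window containing both the present and a future round admits regret $\mathrm{poly}(N)\,T^{2/3-\epsilon}$ (Theorem 2, our main result). The lower bound uses two competitors and a number of actions that grows slowly with $T$. For two bigram competitors, such growth is necessary (Theorem 3).

Known lower bounds for swap regret [11, 8, 16, 1] concern the dependence on the number of actions or the dimension. They cannot give a separation of this kind, since any finite class $\mathcal C$ without lookahead admits regret $O(\sqrt{T\log|\mathcal C|})$. The exponent $2/3$ is known for bandits with switching costs and for policy regret [5, 9], where it results from losses that the player does not observe. Here, she observes every loss of every competitor, at most one round late. We know of no published lower bound beyond the $\sqrt T$ rate for bounded lookahead.

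## 2 Learning set-up and model

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. At each round $t\in[T]$, the player chooses $a_t\in\mathcal N$ and the adversary simultaneously chooses $f^t\colon\mathcal N\to[0,1]$. Both choices are then revealed. Each side may use the past and its own private randomness. The adversary is thus *adaptive*, as an opponent in a repeated game is.

A *window* is a finite set $W\subset\mathbb Z$ containing $0$, and its *lookahead* is $\ell=\max W$. Let $\mathcal C_W$ be the class of all maps $\varphi\colon\mathcal N^W\to\mathcal N$. Define

$$\operatorname{Reg}(\varphi)=\sum_{t:\ t+W\subseteq[T]}\Big(f^t(a_t)-f^t\big(\varphi((a_{t+w})_{w\in W})\big)\Big),\qquad \operatorname{Reg}_{\mathcal C}=\max_{\varphi\in\mathcal C}\operatorname{Reg}(\varphi).$$

We write $V_T(\mathcal C)$ for the minimax value of $\mathbb E[\operatorname{Reg}_{\mathcal C}]$.

We also allow *randomized* competitors, whose values are distributions on $\mathcal N$, with $f^t$ extended linearly. Such a competitor is a mixture of members of $\mathcal C_W$, so its regret never exceeds $\operatorname{Reg}_{\mathcal C_W}$.

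The $k$-gram class of [13] corresponds to $W=\{1-k,\dots,0\}$. That paper averages over the current action and states its bounds for oblivious adversaries. We use the realized action, because later actions may depend on it. The case $\ell=0$ of the next theorem shows that neither difference affects their bound $O(\sqrt{N^kT\log N})$.

## 3 Upper Bound

The algorithm combines the fixed-point method of [4, 10] with play in blocks, as in [17, 2].

**Theorem 1.** *Let $\mathcal C$ be a finite class of possibly randomized competitors with window $W$, and let $\lambda=\max\{1,\ln|\mathcal C|\}$. Then $V_T(\mathcal C)\le2\sqrt{\lambda T}$ if $\ell=0$, and*

$$V_T(\mathcal C)\le5(\ell\lambda)^{1/3}T^{2/3}\qquad\text{if }\ell\ge1.$$

*For $\mathcal C=\mathcal C_W$, we have $\lambda=N^{|W|}\ln N$.*

*Proof.* Split time into blocks of length $B\le T$, the last possibly shorter. Call $t$ *interior* if $t+W\subseteq[T]$ and $t+\ell$ is in the same block as $t$. Let $k=-\min W$. At the start of each block, the player does the following.

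1. She computes exponential weights on $\mathcal C$, treating each earlier block as one trial. The reward of $\varphi$ in a trial is its regret over the interior rounds of that block. Let $Q$ be the weighted mixture of the competitors.
2. Working backward through the block, she defines distributions $p^t(\cdot\mid h)$, where $h$ lists the preceding $k$ actions. If $t$ is not interior, $p^t$ is uniform. Otherwise, $p^t(\cdot\mid h)$ is a stationary distribution of the stochastic matrix whose row $i$ is
$$\mathbb E\big[Q((a_{t+w})_{w\in W})\,\big|\,h,\ a_t=i\big].$$
The expectation uses the distributions already defined for later rounds.
3. She follows these distributions throughout the block.

The plan ignores the losses revealed during the block. Hence, at an interior round, conditionally on the past and on $f^t$, the action $a_t$ and its modification by $Q$ have the same law. The expected reward of $Q$ in each trial is therefore zero.

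Rewards lie in $[-B,B]$, and there are at most $2T/B$ trials. On every sample path, exponential weights earns within $2\sqrt{B\lambda T}$ of the best competitor [6, Theorem 2.2]. Each block has at most $\ell$ other rounds that count toward the regret, so

$$\mathbb E[\operatorname{Reg}_{\mathcal C}]\le2\sqrt{B\lambda T}+2\ell T/B.$$

For $\ell=0$, take $B=1$. For $\ell\ge1$, the claim is trivial if $T<\ell\lambda$. Otherwise, take $B=\lceil(\ell^2T/\lambda)^{1/3}\rceil$. $\square$

**Remark 1.** For $\mathcal C_W$, the weights factor over the $N^{|W|}$ window contents, so the algorithm runs in polynomial time for fixed $W$. For $W=\{0,1\}$, it uses $O(N^3T)$ arithmetic operations.

**Remark 2.** Suppose every player of a game with $N$ actions per player runs the algorithm with $\mathcal C=\mathcal C_{\{-1,0\}}\cup\mathcal C_{\{0,1\}}\subseteq\mathcal C_{\{-1,0,1\}}$. The empirical distribution of consecutive pairs of rounds then satisfies the incentive constraints of [13] for *both* rounds, with expected error $O((N^2\log N/T)^{1/3})$ for each player.

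## 4 Lower Bound

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every window $W$ with $\ell\ge1$ and all $T\ge T_0(W)$. If*

$$\sqrt{\ln\ln T/\ln T}\le\delta\le1\qquad\text{and}\qquad N\ge(\ln T)^{6/\delta},$$

*then there are randomized competitors $\varphi_0,\varphi_1$ with window $W$ for which*

$$V_T(\mathcal C_W)\ge V_T(\{\varphi_0,\varphi_1\})\ge T^{2/3-C\delta}.$$

**Corollary 1.** *Fix $W$ with $\ell\ge1$.*

1. *If $(\ln T)^{\omega(1)}\le N\le T^{o(1)}$, then $V_T(\mathcal C_W)=T^{2/3+o(1)}$.*
2. *Fix $\epsilon\in(0,1/6]$. If $V_T(\mathcal C_W)\le g(N)T^{2/3-\epsilon}$ for all $N$ and $T$, then $g(N)\ge\exp(N^{\Omega(\epsilon)})$ for large $N$. The same holds for a bound valid for all pairs of randomized competitors.*

*Proof.* For the first part, use Theorem 1 and let $\delta\to0$ in Theorem 2. For the second, assume $C\ge1$ and take $\delta=\epsilon/(2C)$ and $T=\lfloor\exp(N^{\delta/6})\rfloor$. This gives $g(N)\ge T^{\epsilon/2}$. $\square$

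We first explain the idea. To compete with $\varphi_0$ and $\varphi_1$, the player must keep adjusting the weight $\theta$ that she gives to $\varphi_1$. Our competitors contain a chain of counters that magnifies small changes in $\theta$. They also copy one bit from the next action, which forces the player to predict the future output of this chain. The adversary can then favor a randomly chosen competitor for a long epoch, and the player gains almost nothing from learning which one it is.

The counters resemble finite-state coin simulations [15], and composing oscillating maps is familiar from depth separations [18]. The final potential argument is related to the lower bound for switching-constrained optimization in [7].

### 4.1 The competitors

Until Section 4.4, let $W=\{0,1\}$. Fix an integer $d\ge1$ and an even integer $b\ge16$. Set

$$m=2d+1,\quad K=200b,\quad L=mKb,\quad M=mL,\quad \Lambda=4mb,\quad \Gamma=M^2\Lambda^d,\quad\gamma=1/\Gamma,$$

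and let $\omega=e^{2\pi\mathrm i/K}$.

An action is a pair $a=(q,z)$. Here $q\in\{0,1\}$ is a bit, and $z=(s,n)$ consists of a *position* $s\in\{0,\dots,M-1\}$ and a *counter* $n\in\mathbb Z_K$. There are $2MK=80000\,m^2b^3$ actions.

Divide the positions into $m$ consecutive intervals of length $L$, named in order $H_0,A_1,H_1,\dots,A_d,H_d$, and put $A_0=\emptyset$. For $0\le j\le d$, define

$$r_j(s,n)=\mathbf 1_{\{s\in H_j\}}\,\frac{1+\operatorname{Re}\omega^n}{2}\in[0,1].$$

For $\theta\in[0,1]$, the competitor $\varphi_\theta$ modifies the current action $(q,s,n)$, given the next action $(q',z')$, as follows.

- With probability $1-\gamma$, the bit becomes $q'$. Otherwise, it becomes a Bernoulli variable of mean $r_d(z')$.
- The position becomes $s+1$ modulo $M$.
- If $s\in A_j$, the counter increases by one with probability $r_{j-1}(z')$. If $s$ is the last position of $H_j$ with $j<d$, the counter becomes $0$. If $s=M-1$, it becomes $0$ with probability $\theta$ and $K/2$ otherwise. In all other cases it is unchanged.

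Note that $\varphi_\theta=(1-\theta)\varphi_0+\theta\varphi_1$. The effect of one counting interval is described by

$$\zeta(x)=1+\frac{(\omega-1)x}{m},\qquad F(x)=\frac{1+\operatorname{Re}\big(\zeta(x)^L\big)}{2},\qquad x\in[0,1].$$

Given $\theta$, write $x_0=\theta$ and $x_j=F(x_{j-1})$.

**Lemma 1.** *There is a set $S\subset[1/4,3/4]$ of $(b/2)^d$ points, at mutual distance at least $(8b)^{-d}$, such that every $\theta\in S$ satisfies $|F'(x_{j-1})|\ge2b$ for $1\le j\le d$.*

The proof is in Appendix A.

### 4.2 Cascades

We temporarily allow real-valued losses. Regret is linear in the losses, so we can analyze the summands of a loss sequence separately.

Fix a *reference* $\theta\in S$. Let $P$ be the Markov kernel on pairs $z$ obtained from $\varphi_\theta$ by replacing each increment probability $r_{j-1}(z')$ with $x_{j-1}/m$. Let $\nu$ be the law of the state following position $M-1$, which does not depend on the old counter. Put $\mu=\frac1M\sum_{i=0}^{M-1}\nu P^i$.

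Under $\mu$, given a position in $H_j$ with $j\ge1$, the counter is $\mathrm{Bin}(L,x_{j-1}/m)$ modulo $K$. Thus $\omega^n$ has conditional mean $\zeta(x_{j-1})^L$. It follows that $\mu(r_j)=x_j/m$, and this also holds for $j=0$.

A *test of level $j$* is a function $h$ with $\mu(h)=0$ such that $h(s,n)$ is independent of $n$ whenever $s\notin A_j\cup H_j$. For example, $h_j=r_j-x_j/m$ is such a test, with supremum norm $\|h_j\|\le1$. For a test $h$ of level $j$, define

$$Uh(s,n)=\sum_{i=0}^{M-1-s}(P^ih)(s,n),$$

$$\nabla h(s,n)=\begin{cases}\mathbf 1_{\{s\in A_j\}}\big(Uh(s+1,n+1)-Uh(s+1,n)\big)&\text{if }j\ge1,\\[2pt] \mathbf 1_{\{s=M-1\}}\big(Uh(0,0)-Uh(0,K/2)\big)&\text{if }j=0.\end{cases}$$

Then $\|Uh\|\le M\|h\|$ and $\|\nabla h\|\le2M\|h\|$. Write $D_j=\nabla h_j$.

**Lemma 2.** *We have $D_0=L\mathbf 1_{\{s=M-1\}}$ and $\mu(D_0)=1/m$. For $j\ge1$, we have $\|D_j\|\le\Lambda$ and $\mu(D_j)=F'(x_{j-1})$.*

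*Proof.* The counter is held fixed during the $L$ positions of $H_0$, which gives the first claim. For $j\ge1$, put $\zeta=\zeta(x_{j-1})$ and let $s$ be the $i$-th position of $A_j$. After the transition from $s$, there remain $L-i$ possible increments, followed by the $L$ positions of $H_j$. Hence

$$D_j(s,n)=\frac L2\operatorname{Re}\big[(\omega-1)\,\omega^n\zeta^{L-i}\big].$$

Its absolute value is at most $\pi L/K\le\Lambda$. Under $\mu$, the conditional mean of $\omega^n$ at this position is $\zeta^{i-1}$. Therefore

$$\mu(D_j)=\frac{L}{2m}\operatorname{Re}\big[(\omega-1)\zeta^{L-1}\big]=F'(x_{j-1}).\qquad\square$$

Let $h$ be a test of level $j$ that the adversary knows before round $t$. The *cascade of $h$ started at $t$* consists of the loss $Uh$ at round $t$ and the losses $c_i\,Uh_{j-i}$ at rounds $t+i$ for $1\le i\le j$, where

$$c_1=\nabla h(z_t),\qquad c_{i+1}=c_i\,D_{j-i}(z_{t+i}).$$

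Each of these losses is determined by the actions of earlier rounds.

**Lemma 3.** *For every action sequence and every $\theta'\in[0,1]$, the total regret of the cascade against $\varphi_{\theta'}$ is*

$$h(z_t)-(\theta'-\theta)\,c_{j+1}.$$

*Moreover, $|c_{j+1}|$ and the norms of all the losses in the cascade are at most $\Gamma\|h\|$.*

*Proof.* The function $Uh$ solves the Poisson equation $Uh-PUh=h$. This is immediate when $s<M-1$. When $s=M-1$, it follows from $\nu(Uh)=M\mu(h)=0$.

The counter is overwritten on leaving each $H_i$. Consequently, $Uh(s,n)$ is independent of $n$ unless $s\in A_j\cup H_j$.

The transitions of $\varphi_{\theta'}$ and $P$ differ in two ways. In $A_i$, the increment probabilities differ by $h_{i-1}(z')$. At position $M-1$, the probabilities of resetting to $0$ differ by $\theta'-\theta$. The first difference affects the mean of $Uh$ only if $i=j$, and the second only if $j=0$. With the convention $h_{-1}\equiv\theta'-\theta$, the one-round regret for the loss $Uh$ is therefore

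$$h(z)-\nabla h(z)\,h_{j-1}(z').$$

Thus round $t$ contributes $h(z_t)-c_1h_{j-1}(z_{t+1})$, and round $t+i$ contributes

$$c_ih_{j-i}(z_{t+i})-c_{i+1}h_{j-i-1}(z_{t+i+1}).$$

The sum telescopes to the claimed expression.

By Lemma 2, $|c_i|\le2M\Lambda^{i-1}\|h\|$ for $1\le i\le j$. The norm bounds follow from $\|Uh_i\|\le M$, $\|D_0\|\le M$ and $2M^2\Lambda^{d-1}\le\Gamma$. $\square$

### 4.3 One epoch

Define the following quantities, none of which depends on $\theta$:

$$\rho=\frac{(2b)^d}{m\Gamma}=\frac1{mM^2(2m)^d},\qquad\beta=\frac\rho{8m},\qquad\kappa=\frac{\beta\rho}8,\qquad B=\Big\lceil\Gamma\ln\frac1\kappa\Big\rceil.$$

**Lemma 4.** *For each $\theta\in S$, the adversary has a strategy for an epoch of $B+d+2$ rounds, with losses in $[-2m,2m]$ and zero loss in the last round, that has the following property. The regret of the epoch against $\varphi_{\theta'}$ is $X+(\theta'-\theta)g$ for all $\theta'$, where*

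$$X\ge\xi-\kappa+\beta(\rho/2-Z),\qquad |g|\ge\Gamma(|Z|-\rho/8).$$

*Here $Z,\xi\in[-1,1]$, and $\xi$ has mean zero given the history before the epoch.*

*Proof.* Number the rounds of the epoch from $1$, and put

$$Y_t=\prod_{j=0}^dD_j(z_{t+d-j}),\qquad y=\prod_{j=0}^d\mu(D_j),\qquad\chi=\operatorname{sign}(y).$$

The product $Y_t$ is the final coefficient of the cascade of $h_d$ started at $t$, so $|Y_t|\le\Gamma$. Lemmas 1 and 2 give $|y|\ge(2b)^d/m=\rho\Gamma$.

Replacing one factor at a time yields

$$y-Y_t=\sum_{j=0}^de_{t,j}(z_{t+d-j}),\tag{1}$$

where

$$e_{t,j}(z)=\big(\mu(D_j)-D_j(z)\big)\prod_{i>j}D_i(z_{t+d-i})\prod_{i<j}\mu(D_i).$$

Each $e_{t,j}$ is a test of level $j$ that is known before round $t+d-j$. Its norm is at most $2L\Lambda^d\le\Gamma$.

Let $w_i=\gamma(1-\gamma)^{i-1}$ and $w=\sum_{i=1}^Bw_i$. Since $(1-\gamma)^B\le\kappa$, we have $1/2\le w\le1$. The adversary draws a fresh uniform sign $\sigma$ and plays the sum, over $1\le i\le B$, of the following losses.

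1. The loss $(q,z)\mapsto\sigma(1-\gamma)^{i-1}q$ at round $i$.
2. The cascade of $\sigma w_ih_d$ started at round $i+1$.
3. For each $0\le j\le d$, the cascade of $\beta\chi w_ie_{i+1,j}/\Gamma$ started at round $i+1+d-j$.

The cascades with index $i$ lie within rounds $i+1,\dots,i+1+d$, so the last round has zero loss. Since $\Gamma w_i\le1$, Lemma 3 bounds the loss in any round by

$$1+(d+1)\big(1+(d+1)\beta\big)\le2m.$$

Put $Z=\frac\chi\Gamma\sum_iw_iY_{i+1}\in[-1,1]$. We compute the regret of each part against $\varphi_{\theta'}$. The first part telescopes:

$$\sum_{i=1}^B\sigma(1-\gamma)^{i-1}\big(q_i-(1-\gamma)q_{i+1}-\gamma r_d(z_{i+1})\big)=\sigma\Big(q_1-(1-\gamma)^Bq_{B+1}-\sum_iw_ir_d(z_{i+1})\Big).$$

By Lemma 3, the second part contributes

$$\sigma\Big(\sum_iw_ir_d(z_{i+1})-\frac{wx_d}m\Big)-(\theta'-\theta)\,\sigma\chi\Gamma Z.$$

By Lemma 3 and (1), the third contributes

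$$\beta\big(w|y|/\Gamma-Z\big)-(\theta'-\theta)g',\qquad\text{where }|g'|\le(d+1)\beta\Gamma\le\rho\Gamma/8.$$

The sums involving $r_d$ cancel. Both claimed inequalities follow with $\xi=\sigma(q_1-wx_d/m)$. The player chooses $q_1$ before seeing any loss of the epoch, so $\xi$ has conditional mean zero. $\square$

### 4.4 Combining the epochs

**Lemma 5.** *There is an absolute constant $c$ such that, for $T\ge(2d)^{cd}b^{3d+13}$,*

$$V_T(\{\varphi_0,\varphi_1\})\ge\frac{b^{2d}}{1024\,m^2}.$$

*Proof.* Let $\theta_1<\dots<\theta_J$ be the points of $S$, so that $J=(b/2)^d\ge8$. Put $\Delta=\rho\Gamma/16$, and divide $[-J\Delta/2,J\Delta/2]$ into $J$ intervals of length $\Delta$. Let $\psi$ be the convex function with $\psi(0)=0$ and slope $\theta_i$ on the $i$-th interval, extended linearly at both ends. Its slopes lie in $[1/4,3/4]$, so

$$\max\{0,G\}\ge\psi(G)+|G|/4\qquad\text{for all }G.\tag{2}$$

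Between epochs, write the cumulative regret against $\varphi_{\theta'}$ as $R+\theta'G$. While $|G|\le J\Delta/4$, the adversary plays an epoch whose reference $\theta$ is the slope of an interval containing $G$. It plays at most $n_0=\lceil J\Delta/(16\kappa)\rceil$ epochs, and uses zero losses afterward.

An epoch increases the potential $R+\psi(G)$ by $X+X'$, where

$$X'=\psi(G+g)-\psi(G)-\theta g\ge0.$$

We claim that $X+X'\ge\xi+\kappa$.

If $Z\le\rho/4$, Lemma 4 gives $X\ge\xi-\kappa+\beta\rho/4=\xi+\kappa$.

If $Z>\rho/4$, Lemma 4 gives $|g|\ge2\Delta$. Consider the segment of length $2\Delta$ starting at $G$ in the direction of $g$. It stays in $[-J\Delta/2,J\Delta/2]$, since $J\ge8$. On its second half, the slope of $\psi$ differs from $\theta$ by at least $(8b)^{-d}$. By convexity,

$$X'\ge(8b)^{-d}\Delta=\frac{4^{-d}}{16m}\ge2\beta.$$

Since $X\ge\xi-\kappa-\beta$ and $\beta\ge2\kappa$, the claim follows.

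Let $\tau\le n_0$ be the number of epochs played. At the end, either $\tau=n_0$ or $|G|>J\Delta/4$. Using (2), we obtain

$$R+\max\{0,G\}\ \ge\ \sum_{i=1}^\tau\xi_i+\kappa\tau+\frac{|G|}4\ \ge\ \sum_{i=1}^\tau\xi_i+\frac{J\Delta}{16}.$$

The left side is the larger of the regrets against $\varphi_0$ and $\varphi_1$. The sum has mean zero by optional stopping, and $J\Delta/16=b^{2d}/(256m)$. Replacing each loss $f$ with $1/2+f/(4m)$ puts the losses in $[0,1]$ and divides the regret by $4m$.

It remains to count rounds. Since $M=200m^2b^2$, we have

$$1/\kappa\le(2d)^{O(d)}b^8,\qquad\Gamma\le(2d)^{O(d)}b^{d+4},\qquad n_0\le b^{2d}/\kappa.$$

Hence $n_0(B+d+2)\le(2d)^{O(d)}b^{3d+13}$. $\square$

*Proof of Theorem 2.* Put $T'=\lfloor T/(2\ell)\rfloor$. Embed a $T'$-round game with window $\{0,1\}$ by playing its $i$-th round at time $\ell i-\min W$, with constant losses at all other times. The competitors read only $a_t$ and $a_{t+\ell}$. Any surplus actions are treated as copies of one fixed action. Lemma 5 therefore applies with horizon $T'$.

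Let $b$ be the least even integer with $b\ge(\ln T)^{1/\delta}$. The range of $\delta$ gives $b\le T^{2\delta}$, and $b=T^{o(1)}$ uniformly in $\delta$. Let $d$ be the largest integer with $(2d)^{cd}b^{3d+13}\le T'$. For large $T$, we have $d\ge1$ and $2(d+1)\le\ln T\le b^\delta$. The number of actions needed is thus

$$80000\,m^2b^3=O\big((\ln T)^{2+3/\delta}\big)\le(\ln T)^{6/\delta}.$$

By maximality of $d$, we have $T'<b^{(3+c\delta)(d+1)+13}$, and so $b^{2d}\ge(T')^{2/(3+c\delta)}b^{-11}$. For large $T$, we also have $T'\ge T/b$ and $1024m^2\le b^3$. Lemma 5 now gives expected regret at least

$$T^{2/(3+c\delta)}\,b^{-15}\ge T^{2/3-(c+30)\delta}.\qquad\square$$

**Remark 3.** The same randomized adversary works against every player. It uses only her realized past actions, and needs neither her algorithm nor her mixed strategies.

## 5 A Fixed Number of Actions

For two bigram competitors, the $T^{2/3}$ regime must eventually end if $N$ is held fixed.

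**Theorem 3.** *Let $g(N)$ be the supremum of $V_T(\{\varphi_0,\varphi_1\})/\sqrt T$ over all $T$ and all pairs of randomized competitors with window $\{0,1\}$ on $N$ actions. Then $g(N)$ is finite, and $g(N)=\exp(N^{\Theta(1)})$ as $N\to\infty$.*

The lower bound is Corollary 1 with $\epsilon=1/6$, and the upper bound is proved in Appendix B. In particular, any such pair forcing regret $T^{1/2+\Omega(1)}$ needs $(\log T)^{\Omega(1)}$ actions.

## 6 Conclusion

The $\mathrm{poly}(N)\sqrt T$ guarantee for conditional swap regret holds against adaptive adversaries exactly when the conditioning window contains no future round. For every other fixed window, the optimal exponent among bounds polynomial in $N$ is $2/3$. We have not determined the optimal power of $N$ in Theorem 1, or the rate for the full class $\mathcal C_W$ when $N$ is fixed. Our lower bound uses adaptivity and makes no claim about oblivious adversaries or self-play.

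## Appendix

### A Proof of Lemma 1

Put $\alpha=2\pi/K<0.002$, $p=x/m$ and $I=[1/4,3/4]$. Write $\zeta(x)^L=u(x)e^{\mathrm i\vartheta(x)}$, with $u>0$ and $\vartheta$ continuous. Since

$$|\zeta|^2=1-2p(1-p)(1-\cos\alpha)\in[1-p\alpha^2,1],$$

Bernoulli's inequality gives $1\ge u\ge1-Kb\alpha^2/2=1-\pi^2/100\ge0.9$. Taking the logarithmic derivative,

$$\frac{u'}u+\mathrm i\vartheta'=\frac{Kb(\omega-1)}\zeta=\frac{Kb}{|\zeta|^2}\Big(-(1-2p)(1-\cos\alpha)+\mathrm i\sin\alpha\Big).$$

Hence $\vartheta'\ge6b$ and $|u'|\le0.1$. We also have $|F'|\le Kb|\omega-1|/2\le\pi b$ on $[0,1]$.

If $F(x)\in I$, then $|\cos\vartheta|\le5/9$, so $|\sin\vartheta|\ge0.8$. At such a point,

$$2|F'(x)|=|u'\cos\vartheta-u\vartheta'\sin\vartheta|\ge4.32b-0.1\ge4b.\tag{3}$$

The phase $\vartheta$ increases by at least $3b$ on $I$. Thus $I$ contains at least $3b/\pi-2\ge b/2$ intervals on which $\vartheta$ runs between consecutive multiples of $\pi$. On each of them, $F$ is at most $0.05$ at one endpoint and at least $0.95$ at the other.

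For every $v\in I$, choose one preimage of $v$ in each of $b/2$ such intervals. Between any two chosen preimages lies a point with $|F-v|\ge0.2$. Their distance is therefore at least $0.4/(\pi b)\ge1/(8b)$.

Let $S_0=\{1/2\}$, and let $S_j$ consist of the chosen preimages of the points of $S_{j-1}$. Then $S_j\subset I$ and $|S_j|=(b/2)^j$. Two points of $S_j$ with the same image are at distance at least $1/(8b)$. By induction, two points with different images are at distance at least $(8b)^{1-j}/(\pi b)$. In both cases, the distance is at least $(8b)^{-j}$.

Take $S=S_d$. For $\theta\in S$, each $x_j$ lies in $S_{d-j}\subset I$, so (3) gives $|F'(x_{j-1})|\ge2b$. $\square$

### B Proof of the upper bound in Theorem 3

Let $\varphi_\theta=(1-\theta)\varphi_0+\theta\varphi_1$, extended bilinearly to pairs of distributions. By Brouwer's theorem, the compact set of distributions $p$ with $\varphi_\theta(p,p)=p$ is nonempty. Let $p(\theta)$ be its lexicographically least element.

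We use the following consequence of quantifier elimination [3]. A subset of $\mathbb R$ defined by a formula with two blocks of at most $N$ quantified real variables, and $O(N)$ polynomials of degree at most three, is a union of at most $E_N=\exp(N^{O(1)})$ intervals and points. The bound does not depend on the coefficients.

Each set $\{\theta\in[0,1]:p_j(\theta)>v\}$ has such a definition. Put $n=\lceil\sqrt T\rceil$ and $p^{(i)}=p(i/n)$. For every $j$ and $v$, the indicator of $p_j^{(i)}>v$ changes at most $2E_N$ times as $i$ increases. Integrating over $v\in[0,1]$ and summing over $j$ gives

$$\sum_{i=0}^{n-1}\|p^{(i+1)}-p^{(i)}\|_1\le2NE_N.$$

Define thresholds $y_0=0$ and $y_{i+1}=y_i+1+n\|p^{(i+1)}-p^{(i)}\|_1$. Then $y_n\le n(1+2NE_N)$.

Write the regret of round $t<T$ against $\varphi_\theta$ as $u_t+\theta g_t$, where $|g_t|\le1$. Let $G(\cdot)$ be the linear interpolation of the partial sums of $g_t$, with $G(t)=0$ for $t\le0$. Let $i_t$ be the index of the threshold most recently visited by $G$ as of time $t-3$. At round $t$, the player draws $a_t$ from $p^{(i_t)}$ using fresh randomness. Put $\theta_t=i_t/n$.

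Both $i_t$ and $i_{t+1}$ are known before round $t$. Conditionally on the past and on $f^t$, the actions $a_t$ and $a_{t+1}$ are therefore independent, with laws $p^{(i_t)}$ and $p^{(i_{t+1})}$. The fixed-point equation gives

$$\mathbb E\sum_{t<T}(u_t+\theta_tg_t)\le\mathbb E\sum_{t<T}\|p^{(i_{t+1})}-p^{(i_t)}\|_1\le T/n.$$

The last inequality holds because $G$ travels a total distance of at most $T$, and it must cross the entire gap between two adjacent thresholds for the index to pass from one to the other.

Let $\psi$ be the convex function with $\psi(0)=0$, slope $0$ below $y_0$, slope $i/n$ on $(y_i,y_{i+1})$, and slope $1$ above $y_n$. Then $\psi(x)\ge\max\{0,x\}-y_n$.

No threshold lies strictly between $G(t-3)$ and $y_{i_t}$, and the thresholds are at least $1$ apart. During $[t-1,t]$, the path $G$ therefore meets only slopes within $4/n$ of $\theta_t$. It follows that

$$\sum_{t<T}\theta_tg_t\ge\psi(G(T-1))-4T/n.$$

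Combining these estimates,

$$\mathbb E\Big[\sum_{t<T}u_t+\max\{0,G(T-1)\}\Big]\le5T/n+y_n\le\exp(N^{O(1)})\sqrt T.\qquad\square$$
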